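# Perturbation-based inference for diffusion processes: A short proof of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Krumscheid's least squares estimator for the parameters of a stochastic differential equation that is observed only through a weak perturbation of its solution. We give a short proof that the estimator converges. Since the trapezoidal rule is an exact integral taken at a rounded time, the ideal estimator and all its discretizations are values of one functional. This functional is continuous under bounded pointwise convergence wherever its matrix has full rank, and that single fact settles all four limits in the theorem. No perturbation theory for pseudoinverses is needed, and two hypotheses of the original theorem can be dropped.

## 1. Introduction

An effective model of a system with several time scales often takes the form of a stochastic differential equation (SDE) with an unknown parameter $\theta$. The data, however, come from the full system. One therefore observes a process $X^\varepsilon$ that resembles the solution $X$ of the model only in distribution, and only as $\varepsilon\to0$.

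Standard estimators may fail in this situation. The maximum likelihood estimator, for instance, can remain biased as $\varepsilon\to0$ unless the data are subsampled [8] or filtered [1]. Krumscheid [6], building on the computational studies [4, 7], proposed a least squares estimator derived from Dynkin's formula. His main result [6, Prop. 4.1] states that, under a rank condition, this estimator recovers $\theta$ from weakly perturbed data. A minimum distance estimator with a similar aim was later studied in [3].

The only proof of this result that we know is the one in [6]. It splits the errors in the matrix and the right-hand side of the least squares problem into seven terms, and then passes to the solution through perturbation bounds for the pseudoinverse [2, Thms. 1.4.2 and 1.4.4]; see [12] for that theory. Convergence of the quadrature rule is a separate assumption.

The objective of this note is a proof that needs none of these. We write the exact and the discretized estimators as values of the same functional, and apply one continuity lemma four times. The theorem then holds without the quadrature assumption and without extra smoothness of the test function. The argument also covers a step left implicit in [6], where an assumption on smooth test functions is applied to functions that are only known to be bounded and continuous.

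The estimator and the successive approximations are those of [6], and the tools are classical. Continuity of the pseudoinverse at constant rank goes back to Penrose [9] (see also Stewart [10]); we need only the full rank case, which we prove. Deducing consistency from continuity is the usual argument for moment estimators [11], and rounding the time variable is a familiar device from the analysis of Euler schemes. Our contribution is to combine them so that the four limits become instances of one statement.

Sections 2 and 3 recall the framework and the estimator. Section 4 contains the proof, followed by a brief treatment of rates. Section 5 concludes.

## 2. Parametric Inference Framework

Let $X_\xi$ be the solution on $[0,T]$, assumed to be strong and unique, of the $d$-dimensional Itô SDE
$$dX=f(X)\,dt+g(X)\,dW,\qquad X(0)=\xi\in\mathbb R^d .$$
The coefficients are linear in the unknown $\theta\in\mathbb R^n$: for known functions $f_j$ and $G_j$,
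$$f=\sum_{j=1}^n\theta_jf_j,\qquad gg^T=\sum_{j=1}^n\theta_jG_j .$$
The generator is thus $\sum_j\theta_j\mathcal L_j$, where $\mathcal L_j\varphi=f_j\cdot\nabla\varphi+\frac12G_j:\nabla\nabla\varphi$. We fix trial points $\xi_1,\dots,\xi_m\in\mathbb R^d$ and write $\|\cdot\|$ for the Euclidean norm of a vector or an array.

**Definition 2.1** (Weak perturbation). Processes $X^\varepsilon_{\xi_i}$, $\varepsilon>0$, with almost surely continuous paths form a *weak perturbation* of $X$ if, for all $i$ and all $\varphi\in C_b(\mathbb R^d)$,
$$\lim_{\varepsilon\to0}\,\sup_{s\in[0,T]}\bigl|\mathbb E\varphi(X^\varepsilon_{\xi_i}(s))-\mathbb E\varphi(X_{\xi_i}(s))\bigr|=0 .$$

## 3. The Least Squares Inference Technique

### 3.1. Admissible functions and the exact estimator

**Definition 3.1.** A function $\phi\in C^2(\mathbb R^d)$ is *admissible* if the functions
$$\varphi_0:=\phi,\qquad \varphi_j:=\mathcal L_j\phi\quad(1\le j\le n)$$
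are bounded and continuous.

Fix an admissible $\phi$ and a time $t\in(0,T]$. (At $t=0$ the rank hypothesis below cannot hold.) For a bounded measurable function $v=(v_{ij})_{1\le i\le m,\,0\le j\le n}$ on $[0,t]$, define
$$A(v):=\Bigl(\int_0^tv_{ij}(s)\,ds\Bigr)_{1\le i\le m,\,1\le j\le n},\qquad b(v):=\bigl(v_{i0}(t)-\phi(\xi_i)\bigr)_{1\le i\le m},$$
and
$$\Lambda(v):=A(v)^+b(v).$$
Here $B^+c$ denotes the shortest minimiser of $x\mapsto\|Bx-c\|$. The exact estimator of [6] is
$$\hat\theta:=\Lambda(u),\qquad\text{where}\quad u_{ij}(s):=\mathbb E\varphi_j(X_{\xi_i}(s)).$$

### 3.2. The fully discretized estimator

Divide $[0,t]$ into equal intervals of length $\delta$, whose end points we call *nodes*. The data are discrete time approximations $\bar X^\varepsilon_{h|\xi_i}$ of $X^\varepsilon_{\xi_i}$ with time step $h$. As in [6, Sec. 4.3], $\delta/h$ is an integer, so every node is an observation time.

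Define $u^\varepsilon$ and $\bar u^\varepsilon_h$ like $u$, with $X^\varepsilon_{\xi_i}$ and $\bar X^\varepsilon_{h|\xi_i}$, respectively, in place of $X_{\xi_i}$. Let $\bar u^\varepsilon_{h,N}$ be an estimate of $\bar u^\varepsilon_h$ from $N$ samples, such as an ensemble average or a kernel regression along one time series. The discretized estimator $\hat\theta^\varepsilon_{\delta,h,N}$ is obtained from $\hat\theta$ by replacing $u$ with $\bar u^\varepsilon_{h,N}$ and each integral with the trapezoidal rule.

Let $\pi_\delta(s)$ be the node nearest to $s$, with ties rounded up. The times rounded to an interior node fill an interval of length $\delta$. Those rounded to $0$, or to $t$, fill one of length $\delta/2$. Hence
$$\int_0^tw(\pi_\delta(s))\,ds=\frac\delta2\Bigl(w(0)+w(t)+2\sum_{k=1}^{t/\delta-1}w(k\delta)\Bigr)$$
for every function $w$ on the nodes, and the right-hand side is the trapezoidal rule. Since also $\pi_\delta(t)=t$, we obtain the exact identity
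$$\hat\theta^\varepsilon_{\delta,h,N}=\Lambda\bigl(\bar u^\varepsilon_{h,N}\circ\pi_\delta\bigr).\tag{1}$$

## 4. Error Analysis for the Estimator

### 4.1. Setting and assumptions

We keep the first two assumptions of [6], and need them only at the nodes.

**Assumption 4.1** (Time discrete observations). For every node $\tau$ and every $i$,
$$\lim_{h\to0}\mathbb E\varphi(\bar X^\varepsilon_{h|\xi_i}(\tau))=\mathbb E\varphi(X^\varepsilon_{\xi_i}(\tau))$$
whenever $\varphi$ is smooth and, together with all its derivatives, of at most polynomial growth.

**Assumption 4.2** (Approximation of expectations). For every $h$ and every node $\tau$, we have $\bar u^\varepsilon_{h,N}(\tau)\to\bar u^\varepsilon_h(\tau)$ almost surely as $N\to\infty$.

In [6], Assumption 4.1 is imposed on the larger class $C_P^{2+\beta}(\mathbb R^d)$, so our version follows from the original one.

*Remark 4.1.* The limit in Assumption 4.1 holds for every $\varphi\in C_b(\mathbb R^d)$. Indeed, the choices $\varphi(x)=\cos(z\cdot x)$ and $\sin(z\cdot x)$ show that the characteristic functions converge pointwise to that of $X^\varepsilon_{\xi_i}(\tau)$. By Lévy's continuity theorem [5, Thm. 5.3], this is equivalent to convergence of the expectations of all bounded continuous functions.

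### 4.2. Convergence property

We say that an $m\times n$ matrix has *full rank* if its rank is $\min(m,n)$.

**Lemma 4.1.** *Let uniformly bounded measurable functions $v_k$ converge to $v$ at every point of $[0,t]$, and let $A(v)$ have full rank. Then $A(v_k)$ has full rank for large $k$, and $\Lambda(v_k)\to\Lambda(v)$.*

*Proof.* Clearly $b(v_k)\to b(v)$, and $A(v_k)\to A(v)$ by bounded convergence. For a matrix $B$ of full rank,
$$B^+c=(B^TB)^{-1}B^Tc\quad(m\ge n),\qquad B^+c=B^T(BB^T)^{-1}c\quad(m<n).\tag{2}$$
Indeed, the first vector is the unique solution of the normal equations, and the second solves $Bx=c$ and is orthogonal to $\ker B$. Full rank means exactly that the matrix inverted in (2) has nonzero determinant. This is an open condition, and where it holds (2) is continuous in $(B,c)$ by Cramer's rule. ∎

By passing to sequences, the lemma applies equally to families indexed by $\varepsilon\to0$. We now prove the main result of [6].

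**Proposition 4.1.** *Let $\phi$ be admissible, and let $X^\varepsilon$ be a weak perturbation of $X$ that satisfies Assumptions 4.1 and 4.2 for all sufficiently small $\varepsilon$. If $\operatorname{rank}A(u)=\min(m,n)$, then*
$$\lim_{\varepsilon\to0}\,\lim_{\delta\to0}\,\lim_{h\to0}\,\lim_{N\to\infty}\bigl\|\hat\theta^\varepsilon_{\delta,h,N}-\hat\theta\bigr\|=0\quad\text{a.s.}\tag{3}$$
*If $\operatorname{rank}A(u)=n$, then $\hat\theta=\theta$, so that (3) holds with the true parameter $\theta$ in place of $\hat\theta$.*

*Proof.* At every point of $[0,t]$ we have
$$\bar u^\varepsilon_{h,N}\circ\pi_\delta\ \xrightarrow[\text{a.s.}]{N\to\infty}\ \bar u^\varepsilon_h\circ\pi_\delta\ \xrightarrow{h\to0}\ u^\varepsilon\circ\pi_\delta\ \xrightarrow{\delta\to0}\ u^\varepsilon\ \xrightarrow{\varepsilon\to0}\ u .\tag{4}$$
The first arrow is Assumption 4.2, the second is Remark 4.1, and the fourth is Definition 2.1. The third holds because $\pi_\delta(s)\to s$ and $u^\varepsilon$ is continuous, by continuity of the paths and bounded convergence.

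Each of the four families is uniformly bounded. The first consists, almost surely, of finitely many convergent sequences, one for each node. The entries of the others are bounded by $\max_j\sup|\varphi_j|$.

Apply Lemma 4.1 to the arrows of (4) from right to left. Each application supplies the rank hypothesis for the next: $A(u^\varepsilon)$ has full rank for $\varepsilon<\varepsilon_0$, then $A(u^\varepsilon\circ\pi_\delta)$ for $\delta<\delta_0(\varepsilon)$, and then $A(\bar u^\varepsilon_h\circ\pi_\delta)$ for $h<h_0(\varepsilon,\delta)$. In this range, by (1),
$$\hat\theta^\varepsilon_{\delta,h,N}\ \xrightarrow[\text{a.s.}]{N\to\infty}\ \Lambda(\bar u^\varepsilon_h\circ\pi_\delta)\ \xrightarrow{h\to0}\ \Lambda(u^\varepsilon\circ\pi_\delta)\ \xrightarrow{\delta\to0}\ \Lambda(u^\varepsilon)\ \xrightarrow{\varepsilon\to0}\ \hat\theta .\tag{5}$$
This proves (3).

For the last claim, Itô's formula shows that
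$$\phi(X_{\xi_i}(s))-\phi(\xi_i)-\sum_{j=1}^n\theta_j\int_0^s\varphi_j(X_{\xi_i}(r))\,dr,\qquad 0\le s\le t,$$
is a local martingale starting at zero. It is bounded, hence a martingale. Taking expectations at $s=t$ and using Fubini's theorem gives $b(u)=A(u)\theta$. If $\operatorname{rank}A(u)=n$, the first formula in (2) yields $\hat\theta=\theta$. ∎

*Remark 4.2.* By (5), each inner limit in (3) exists once the outer parameters are small enough. Only the innermost limit involves a null set, namely that of Assumption 4.2, and its value is deterministic. The first three arrows of (5) give the numerical consistency asserted in [6, Cor. 4.1], and the last gives the $\varepsilon$-stability.

*Remark 4.3.* The statement in [6] additionally requires $\phi\in C_P^{2+\beta}(\mathbb R^d)$ and convergence of the trapezoidal rule [6, Assumption 4.3]. Neither was assumed here. The uniformity in $s$ in Definition 2.1 was not used either.

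### 4.3. Convergence rates

The proof of the main result is complete. We add that (1) and (2) also give an error bound once each arrow in (4) is quantified.

**Proposition 4.2.** *Let $A(u)$ have full rank. Suppose there are constants $K,\alpha,\beta,\gamma>0$ and $c(\varepsilon)\ge0$ such that, for all nodes $\tau$ and all $s,s'\in[0,t]$,*
$$\|u^\varepsilon(\tau)-u(\tau)\|\le K\varepsilon,\qquad \|u(s)-u(s')\|\le K|s-s'|^\alpha,$$
$$\|\bar u^\varepsilon_h(\tau)-u^\varepsilon(\tau)\|\le c(\varepsilon)h^\beta,\qquad \mathbb E\|\bar u^\varepsilon_{h,N}(\tau)-\bar u^\varepsilon_h(\tau)\|^2\le K^2N^{-\gamma}.$$
*For $p\in[0,1)$ put*
$$\rho:=\varepsilon+\delta^\alpha+c(\varepsilon)h^\beta+\frac{N^{-\gamma/2}}{\sqrt{1-p}} .$$
*Then there are $C,\rho_0>0$, independent of $\varepsilon,\delta,h,N,p$, such that $\|\hat\theta^\varepsilon_{\delta,h,N}-\hat\theta\|\le C\rho$ with probability exceeding $p$ whenever $\rho\le\rho_0$.*

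*Proof.* Write $|v|_*:=\|v(t)\|+\int_0^t\|v(s)\|\,ds$, so that $\|A(v)-A(u)\|+\|b(v)-b(u)\|\le|v-u|_*$. The map (2) is smooth near $(A(u),b(u))$. Hence there are $L,r>0$ with
$$\|\Lambda(v)-\Lambda(u)\|\le L|v-u|_*\quad\text{whenever }|v-u|_*\le r .\tag{6}$$
For $v=\bar u^\varepsilon_{h,N}\circ\pi_\delta$, the first three hypotheses give
$$|v-u|_*\le(1+t)\bigl(K\varepsilon+K\delta^\alpha+c(\varepsilon)h^\beta\bigr)+Z,\qquad Z:=\bigl|(\bar u^\varepsilon_{h,N}-\bar u^\varepsilon_h)\circ\pi_\delta\bigr|_* .$$
Here $Z$ is a sum of the norms of the sampling errors at the nodes, with positive weights adding up to $1+t$. Therefore $(\mathbb EZ^2)^{1/2}\le(1+t)KN^{-\gamma/2}$. By Chebyshev's inequality, $Z\le2(1+t)KN^{-\gamma/2}/\sqrt{1-p}$ outside an event of probability at most $(1-p)/4$. The claim now follows from (1) and (6). ∎

*Remark 4.4.* For $\operatorname{rank}A(u)=n$ this is the rate of [6, Prop. 4.2]. The hypotheses differ in that ours concern only the functions $\varphi_0,\dots,\varphi_n$. In particular, we explicitly require weak order $\beta$ for the functions $\mathcal L_j\phi$. The proof in [6] uses this as well, although the order is postulated there only for smooth test functions.

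## 5. Conclusion

Once the trapezoidal rule is read as a rounding of time, the sampling error, the time step, the quadrature and the weak perturbation all act on the estimator in the same way. Each changes the argument of $\Lambda$ by an amount that tends to zero boundedly and pointwise. The convergence theorem of [6] then follows from the continuity of $\Lambda$ at full rank, and the SDE is needed only to identify the limit with $\theta$. The constant in Proposition 4.2 depends on $\phi$, $t$ and the trial points; the question raised in [6] of choosing these well is not addressed here.

## References

[1] A. Abdulle, G. Garegnani, G. A. Pavliotis, A. M. Stuart and A. Zanoni, *Drift estimation of multiscale diffusions based on filtered data*, arXiv:2009.13457.

[2] Å. Björck, *Numerical Methods for Least Squares Problems*, SIAM, 1996.

[3] J. I. Borodavka, S. Krumscheid and G. A. Pavliotis, *A minimum distance estimator approach for misspecified ergodic processes*, arXiv:2506.12432.

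[4] S. Kalliadasis, S. Krumscheid and G. A. Pavliotis, *A new framework for extracting coarse-grained models from time series with multiscale structure*, arXiv:1409.1787.

[5] O. Kallenberg, *Foundations of Modern Probability*, 2nd ed., Springer, 2002.

[6] S. Krumscheid, *Perturbation-based inference for diffusion processes: Obtaining effective models from multiscale data*, arXiv:1409.4685.

[7] S. Krumscheid, G. A. Pavliotis and S. Kalliadasis, *Semiparametric drift and diffusion estimation for multiscale diffusions*, Multiscale Model. Simul. 11 (2013), 442–473.

[8] G. A. Pavliotis and A. M. Stuart, *Parameter estimation for multiscale diffusions*, J. Stat. Phys. 127 (2007), 741–781.

[9] R. Penrose, *A generalized inverse for matrices*, Proc. Cambridge Philos. Soc. 51 (1955), 406–413.

[10] G. W. Stewart, *On the continuity of the generalized inverse*, SIAM J. Appl. Math. 17 (1969), 33–45.

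[11] A. W. van der Vaart, *Asymptotic Statistics*, Cambridge University Press, 1998.

[12] P.-Å. Wedin, *Perturbation theory for pseudo-inverses*, BIT 13 (1973), 217–232.
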